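\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\veps}{\varepsilon}
\newcommand{\m}{\mathcal}

\title{On the Memory Complexity of Randomness Testing\\ for Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-state machine reads an infinite stream of bits. It must decide whether they are independent fair coin flips, or the output of an unknown hidden Markov source with $k$ states and entropy rate at most $h$, where $0<h<1$. Running a finite-memory uniformity tester on blocks solves this problem with about $k^{1/(1-h)}$ states. We prove that $k^{1+h}$ states are necessary and sufficient, up to polylogarithmic factors. The tester thus needs asymptotically $1+h$ times as many bits of memory as the source. We obtain matching bounds for every alphabet size $n$; when $k$ is a power of $n$ the answer is $k(nk)^h$. We also prove that estimating the entropy rate with slowly vanishing error takes $(nk^2)^{1+o(1)}$ states, whereas the block approach uses $k^{\Theta(1/\veps)}$ states for error $\veps$. The machines are randomized and time-invariant. They are given a bound on the hitting time of the source, but their size does not depend on it.
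\end{abstract}

\section{Introduction}
How much memory does it take to notice that a stream is not random? Berg, Ordentlich and Shayevitz~\cite{BOS22} studied this question for independent samples. They showed that, even with unlimited data, testing whether a distribution on $[n]$ is uniform takes about $n$ memory states. A faulty random number generator, however, has memory of its own. Its symbols, and all its short blocks, can be exactly uniform while its entropy rate is low. In this paper we determine how the memory of the tester must grow with the memory of the source.

A \emph{$k$-state source} over $[n]$, $n\ge2$, is a probability kernel $T(x,z'\mid z)$ on at most $k$ hidden states. From state $Z_{t-1}$ it draws $(X_t,Z_t)\sim T(\cdot\mid Z_{t-1})$ and emits $X_t$. The initial state is arbitrary. Let $\m M(n,k,\tau)$ be the family of such sources in which some state is reached from every state in expected time at most $\tau$. Every irreducible source belongs to this family for some $\tau$. A source in the family has a unique stationary law $\mu$, and its normalized entropy rate is
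\[
h(T)=\lim_{L\to\infty}\frac{H(X_1,\ldots,X_L)}{L\log n}\in[0,1],\qquad Z_0\sim\mu .
\]
We test the hypothesis $\m H_0$, that the stream is i.i.d.\ uniform, against the hypothesis $\m H_1$, that it comes from some $T\in\m M(n,k,\tau)$ with $h(T)\le h$.

The memory model is that of~\cite{HC70,BOS22}. An \emph{$S$-state machine} starts in a fixed state $M_0\in[S]$ and updates it by $M_t=f(M_{t-1},X_t)$, where $f$ may be randomized but does not depend on $t$. Its output at time $t$ is $d(M_t)$. Its asymptotic error on a given source is
\[
\lim_{t\to\infty}\frac1t\sum_{i=1}^t\Pr\big(d(M_i)\text{ is wrong}\big).
\]
The limit exists because $(Z_t,M_t)$ is a finite Markov chain. Fix $0<\delta<1/2$; implied constants may depend on it. Let $S^*(n,k,h)$ be the least $S$ for which some machine has error at most $\delta$ under $\m H_0$ and on every source in $\m H_1$. Let $S^*_{\rm est}(n,k,\veps)$ be the corresponding quantity for estimation over $\m M(n,k,\tau)$, where an output is wrong if it differs from $h(T)$ by more than $\veps$.

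We omit $\tau$ from the notation because \emph{all our bounds hold for every finite $\tau\ge k$, with constants independent of $\tau$}. Some bound on $\tau$ is needed when $\delta$ is small, since a source could otherwise alternate between arbitrarily long uniform and constant stretches.

Put $\lambda=\lceil\log(2nk)\rceil$ and
\begin{equation}\label{eq:Phi}
\Phi(n,k,h)=\max_{\ell\in\{0,1,2,\ldots\}}\ \frac{k\,n^{h(\ell+1)}}{\max\{1,\,n^\ell/k\}} .
\end{equation}
This equals $k(nk)^h$ when $k$ is a power of $n$, and it is $\Theta(k^{1+h})$ for any fixed alphabet. Our main result is that $\Phi$ is the memory complexity of the testing problem.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for all $n\ge2$, $k\ge1$ and $0<h<1$,
\[
S^*(n,k,h)=O\!\left(\Phi(n,k,h)\Big(\frac{\lambda}{1-h}\Big)^{c}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $h_0>0$ there is $c_0>0$ such that, for all $n\ge2$, $k\ge1$ and $h_0\le h<1$,
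\[
S^*(n,k,h)\ge c_0\,\frac{\Phi(n,k,h)}{\lambda^4}.
\]
\end{theorem}

For bits and fixed $h$ this gives $S^*=\widetilde\Theta(k^{1+h})$. For example, a one percent loss of entropy is detected with about $k^{1.99}$ states, while the reduction to i.i.d.\ uniformity testing uses about $k^{100}$. The problem of~\cite{BOS22} is contained in the case $k=1$, where $\Phi=n^h$: by Pinsker's inequality, a distribution that is $\veps$-far from uniform has normalized entropy at most $1-2\veps^2/\ln n$.

Our third result is that the entropy rate itself can be estimated with roughly one memory state per parameter of the source.

\begin{theorem}\label{thm:est}
There is an absolute constant $C$ such that, whenever $C\lambda^{-1/3}\le\veps\le1/4$,
\[
\Omega\!\left(\frac{(nk^2)^{1-6\veps}}{\lambda^4}\right)\le S^*_{\rm est}(n,k,\veps)\le nk^2\cdot2^{O(\lambda^{2/3}\log\lambda)} .
\]
In particular, $S^*_{\rm est}=(nk^2)^{1+o(1)}$ when $\veps\to0$ within this range.
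\end{theorem}

The exponent $1+h$ has the following explanation. A binary source can hold about $\log k$ future bits in its state. If its rate is $h$, it can afford about $h\log k$ fresh random bits each time it refills this buffer. Each of its $k$ states may then have $k^h$ successors, which gives $k^{1+h}$ parameters to tune against the tester. The lower bound shows that these parameters suffice to fool any smaller machine exactly. The upper bound shows that no other way of spending the entropy does better, although a general source has about $k^2$ parameters.

The upper bounds are existential, and we have not optimized their logarithmic factors or their running time. We do not resolve the complexity of deterministic machines, or the exact exponent of estimation at a fixed $\veps$.

\section{Related work}
Hellman and Cover~\cite{HC70} solved simple binary hypothesis testing for randomized time-invariant machines. Berg, Ordentlich and Shayevitz~\cite{BOS22} proved that uniformity testing takes between $\Omega(n+1/\veps)$ and $O(n\log n/\veps)$ states. They later showed that entropy estimation at fixed accuracy takes $\widetilde\Theta(n)$ states~\cite{BOS25}; see also their survey~\cite{BOS24}. Trade-offs between samples and bits of memory are studied in~\cite{DGKR19,CY23} for testing, and in~\cite{ABIS19,AMNW22,LH26} for entropy estimation. These results concern independent samples. We know of no earlier bounds on the state complexity of either task for unknown hidden Markov sources.

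Without a constraint on memory, Han et al.~\cite{HJL18} studied the sample complexity of estimating the entropy rate of an observed Markov chain, and Kiefer and Sistla~\cite{KS16} studied tests between two known hidden Markov chains. Sharan et al.~\cite{SKLV18} showed that windows of length $\Theta(\log k/\veps)$ are sufficient, and in general necessary, for predicting a $k$-state source to average KL error $\veps$. Storing such a window is the cost that our machines avoid. Related notions in complexity theory are small-space sources~\cite{KRVZ11} and entropy as seen by bounded observers~\cite{BSW03}.

Several ingredients of our proofs come from earlier work. Waiting for rare events, and fooling a machine by preserving its stationary equations, are the methods of~\cite{BOS22}. Lyu and Huang~\cite{LH26} use Carath\'eodory's theorem to preserve a machine's transition matrix with an i.i.d.\ source of small support. We apply a step of this kind to one layer of a hidden chain at a time. Replacing a mixture by a few samples before taking a union bound is Maurey's empirical method, as used in~\cite{SFBL98}. That an information density governs the number of samples needed is the idea of soft covering~\cite{Wyner75}. Section~\ref{sec:est} uses incremental random binning~\cite{Cover75,Draper04} and Newman's method for reducing shared randomness~\cite{Newman91}.

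\section{Preliminaries}
\subsection{Notations}
Logarithms are to base $2$, and $x_a^b=(x_a,\ldots,x_b)$. The uniform law on words of a given length is $U$. For a word $v$, let $P_z(v)$ be the probability that the output begins with $v$ when $Z_0=z$, and let $P(v)=\sum_z\mu(z)P_z(v)$. The restriction of $P$ to $[n]^L$ is the \emph{window law}. By adding unreachable states, we may take the hidden state space to be $[k]$. Auxiliary parameters are local to each section.

For a stationary source,
\begin{equation}\label{eq:ent}
H(X_1^L\mid Z_0)\le h(T)L\log n\le H(X_1^L)\le H(X_1^L\mid Z_0)+\log k .
\end{equation}
For the first inequality, cut $X_1^{jL}$ into $j$ windows and condition each on the hidden state preceding it. This gives $H(X_1^{jL})\ge jH(X_1^L\mid Z_0)$. The second inequality is subadditivity, and the third follows from $H(Z_0)\le\log k$.

We use~\eqref{eq:Phi} for all $h\in[0,1]$. The maximum is attained at $\lfloor\log_nk\rfloor$ or $\lceil\log_nk\rceil$, where $n^{\ell+1}\le n^2k$. It follows that, for $h\le h'\le1$ and $\kappa\le k$,
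\begin{gather}
k\max\{n,k\}^h\le\Phi(n,k,h)\le n^hk^2,\qquad \Phi(n,k,1)=nk^2,\label{eq:Phi1}\\
\Phi(n,k,h')\le(n^2k)^{h'-h}\Phi(n,k,h),\qquad \Phi(n,\kappa,h)\ge(\kappa/k)^2\Phi(n,k,h).\label{eq:Phi2}
\end{gather}

\subsection{Reduction to independent windows}
By idling for a long random time, a machine can obtain a nearly fresh sample from the window law. It cannot afford to store the sample, but it can check a simple property of it.

\begin{definition}
A set $A\subseteq[n]^L$ has \emph{width} $w$ if membership can be decided in one left-to-right pass, given the current position, with a register taking at most $w$ values. A \emph{probing program} is a finite set of nodes, one of them initial. Each terminal node carries an output. Every other node carries a set $A$. At such a node the program learns whether a fresh sample from $P$ lies in $A$, and moves to a random node whose law depends on the current node and the answer. The program is \emph{bounded} if its expected number of steps has a finite upper bound that holds however the answers are generated from the past.
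\end{definition}

\begin{lemma}\label{lem:sim}
Suppose a bounded probing program has $s$ nodes, uses sets of width $w$, and errs with probability at most $\delta/2$ on the window law of every source in a subfamily of $\m M(n,k,\tau)$. Then some machine with $O(swL)$ states has asymptotic error at most $\delta$ on that subfamily.
\end{lemma}

The proof is in Appendix~\ref{app:sim}. Our programs are built from one standard primitive. For $a>0$, the procedure $\mathsf{RACE}(A,a)$ repeats the following: with probability $a/(1+a)$, stop and lose; otherwise probe $A$, and stop and win if the sample lies in $A$. It has $O(1)$ nodes, it is bounded, and it wins with probability
\begin{equation}\label{eq:race}
\frac{P(A)}{P(A)+a}.
\end{equation}

\section{Upper Bound}
Consider first the direct approach for bits. By~\eqref{eq:ent}, under $\m H_1$ a window of length $(\log k+1)/(1-h)$ lacks at least one bit of entropy. We could run a uniformity tester on such windows, but their alphabet has size about $k^{1/(1-h)}$, and by~\cite{BOS22} a general uniformity tester needs that many states. We will instead fix a short list of words, and look for an excess of probability only along their prefixes. The difficulty is that the source is chosen after the list, and has more parameters than the list has words.

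\subsection{Proof of Theorem~\ref{thm:upper}}
Write $\Phi=\Phi(n,k,h)$ and set
\[
\gamma=\frac{1-h}{\lambda},\quad h'=h+\gamma,\quad L=\Big\lceil\frac{1000}{\gamma^2}\Big\rceil,\quad B=\frac{L^{14}\,\Phi(n,k,h')}{k},\quad m=\lceil BL^{10}\rceil .
\]
Then $h'\le1$, $L\ge4000$ and $\lambda\le1/\gamma\le L$. By~\eqref{eq:Phi1} and~\eqref{eq:Phi2},
\begin{equation}\label{eq:par}
km\le8L^{24}\Phi,\qquad \log B\le14\log L+\lambda\le\gamma L/2 .
\end{equation}

Arrange $[n]^L$ as the leaves of a binary tree. Split the range of the first symbol into two intervals whose sizes differ by at most one, and continue until that symbol is determined. Then do the same for the second symbol, and so on. A \emph{cell} is the set of words below a vertex; for $n=2$, it is the set of words with a given prefix. Cells have width $2$, and each word lies in at most $L\lceil\log n\rceil+1\le L^2$ cells. A child cell has at least one third of the uniform measure of its parent.

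\begin{lemma}\label{lem:list}
There is a list of $N=O(\Phi L^{35})$ words in $[n]^L$ such that, for every source with $h(T)\le h$, some cell $A$ containing a listed word satisfies $P(A)\ge2U(A)$.
\end{lemma}

Given the lemma, the program goes through the at most $NL^2$ cells that contain a listed word. For each cell $A$ it runs $\mathsf{RACE}(A,U(A))$ a total of $r$ times, and outputs $\m H_1$ if more than $7r/12$ races are won. If this never happens, it outputs $\m H_0$.

Under $\m H_0$ every race is won with probability $1/2$. Under $\m H_1$ some cell has winning probability at least $2/3$. By Hoeffding's inequality and a union bound, $r=O(\log(NL^2/\delta))=O(L)$ gives error at most $\delta/2$. The program has $O(NL^2r^2)$ nodes, so Lemma~\ref{lem:sim} yields a machine with $O(\Phi L^{40})$ states. This proves Theorem~\ref{thm:upper}. The rest of the section proves Lemma~\ref{lem:list}.

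\subsection{Finding a stretch of light steps}
Run the stationary source for $L$ steps, and let $\beta_t=P_{Z_t}(X_{t+1}^L)$. These variables are almost surely positive, and $\beta_L=1$. Call step $t$ \emph{heavy} if $\beta_t>B\beta_{t-1}$, and \emph{light} otherwise. A heavy step commits more than $\log B$ bits of information about the output. For $0\le a<b\le L$, define the event
\[
E_{a,b}=\Big\{\text{steps }a+1,\ldots,b\text{ are light, and }P(X_{a+1}^b)>L^{10}n^{-(b-a)}\Big\}.
\]
The next lemma says that an entropy loss is visible between heavy steps. It is the place where the function $\Phi$ arises.

\begin{lemma}\label{lem:light}
If $h(T)\le h$, then $\Pr(E_{a,b})\ge L^{-3}$ for some $a<b$.
\end{lemma}
\begin{proof}
Fix $a<b$. Given $Z_a=z$, $X_{a+1}^b=v$ and $Z_b=z'$, the remaining output $y$ has law $P_{z'}$. The conditional expectation of $\beta_a/\beta_b$ is therefore at most $\sum_yP_z(vy)=P_z(v)$. Using $\mu(z)P_z(v)\le P(v)$, we get
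\[
\E\frac{\beta_a}{\beta_b}\le1,\qquad
\E\frac{\beta_a}{\beta_bP(X_{a+1}^b)}\le\sum_{z}\sum_{v:P(v)>0}\frac{\mu(z)P_z(v)^2}{P(v)}\le\sum_{z,v}P_z(v)=k .
\]
By Markov's inequality, except with probability $2L^{-2}$, all pairs $a<b$ satisfy
\begin{equation}\label{eq:ratio}
\frac{\beta_b}{\beta_a}\ge L^{-4}\max\Big\{1,\frac1{kP(X_{a+1}^b)}\Big\}.
\end{equation}

Let $\m G$ be the event that~\eqref{eq:ratio} holds for all pairs and no $E_{a,b}$ occurs. On $\m G$, any run $a+1,\ldots,b$ of $\ell$ light steps satisfies
\[
\frac{\beta_b}{\beta_a}\ge L^{-14}\max\{1,n^\ell/k\}\ge\frac{n^{h'(\ell+1)}}{B},
\]
where the last inequality is the definition of $\Phi(n,k,h')$. This also holds for an empty run. If there are $j$ heavy steps, they separate $j+1$ runs, whose lengths satisfy $\sum_i(\ell_i+1)=L+1$. Multiplying the ratios of the runs and of the heavy steps gives
\[
\frac1{\beta_0}\ge B^j\cdot\frac{n^{h'(L+1)}}{B^{j+1}}\ge\frac{n^{h'L}}B .
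\]
By~\eqref{eq:par}, we have $\log(1/\beta_0)\ge(h+\gamma/2)L\log n$ on $\m G$.

On the other hand, $\log(1/\beta_0)$ is nonnegative, and its mean is $H(X_1^L\mid Z_0)\le hL\log n$. Hence $\Pr(\m G)\le h/(h+\gamma/2)\le1-\gamma/2$. It follows that
\[
\sum_{a<b}\Pr(E_{a,b})\ge\gamma/2-2L^{-2}\ge1/L,
\]
and there are at most $L^2$ pairs.
\end{proof}

\subsection{Sketching the source}
A \emph{sketch} of the source is drawn as follows. For each $t\in[L]$ and $z\in[k]$, take $m$ samples from $T(\cdot\mid z)$, all independently, and let $\widetilde T_t(\cdot\mid z)$ be their empirical law. Round each entry of $\mu$ down to a multiple of $1/(kL^4)$ to get $\widetilde\mu$. Let $\widetilde P$ be the sub-probability measure on words generated by $\widetilde\mu,\widetilde T_1,\ldots,\widetilde T_L$.

The layers are independent and unbiased, so
\begin{equation}\label{eq:mean}
\E\widetilde P(A)\le P(A)\quad\text{for every set }A .
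\end{equation}
Over all sources together, the number of possible sketches is at most
\begin{equation}\label{eq:count}
(kL^4+1)^k(nk)^{kmL}\le2^{2kmL^2}.
\end{equation}
A sketch need not be close to $P$, but it retains the excess probability found in Lemma~\ref{lem:light}.

\begin{lemma}\label{lem:sketch}
If $h(T)\le h$, there are $\ell\le L$, a set $V\subseteq[n]^\ell$ and a sub-probability measure $Q$ on $[n]^\ell$ such that
\[
U(V)\le L^{-10},\qquad Q(V)\ge L^{-3},\qquad \E\sum_{v\in[n]^\ell}\big(Q(v)-\widetilde P(v)\big)_+\le2L^{-4}.
\]
\end{lemma}
\begin{proof}
Take $a,b$ from Lemma~\ref{lem:light}, and put $\ell=b-a$ and $L'=L-a$. Let $V=\{v\in[n]^\ell:P(v)>L^{10}n^{-\ell}\}$, so that $U(V)\le L^{-10}$. For $w\in[n]^{L'}$, let $Q(w)$ be the probability that $X_{a+1}^L=w$ and steps $a+1,\ldots,b$ are light. The measure in the statement is its marginal on the first $\ell$ symbols. It satisfies $Q(V)=\Pr(E_{a,b})\ge L^{-3}$.

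Fix $w$. Define column vectors $u_t(z)=P_z(w_{t+1}^{L'})$ and matrices
\[
K_t(z,z')=T(w_t,z'\mid z)\,\mathbf 1\{u_t(z')\le Bu_{t-1}(z)\}.
\]
Then $K_tu_t\le u_{t-1}$ entrywise. By stationarity, $Q(w)=\mu K_1\cdots K_\ell u_\ell$.

Define $\widetilde K_t$ by replacing $T$ with $\widetilde T_t$ and keeping the same indicator. Put $\widetilde Q(w)=\mu\widetilde K_1\cdots\widetilde K_\ell u_\ell$. With $g_t=K_{t+1}\cdots K_\ell u_\ell\le u_t$, we have
\[
\widetilde Q(w)-Q(w)=\sum_{t=1}^\ell\mu\widetilde K_1\cdots\widetilde K_{t-1}(\widetilde K_t-K_t)g_t .
\]
Entry $z$ of $\widetilde K_tg_t$ is an average of $m$ i.i.d.\ variables in $[0,Bu_{t-1}(z)]$, whose mean is $(K_tg_t)(z)\le u_{t-1}(z)$. Its standard deviation is thus at most $\sqrt{B/m}\,u_{t-1}(z)\le L^{-5}u_{t-1}(z)$. By independence of the layers,
\[
\E|\widetilde Q(w)-Q(w)|\le L^{-5}\sum_{t=1}^\ell\mu K_1\cdots K_{t-1}u_{t-1}\le L^{-4}P(w).
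\]

Summing over $w$ gives $\E\|\widetilde Q-Q\|_1\le L^{-4}$, and the same bound holds for the marginals on the first $\ell$ symbols. Dropping the indicators shows that this marginal of $\widetilde Q$ is at most the law generated by $\mu,\widetilde T_1,\ldots,\widetilde T_\ell$. That law is within $\|\mu-\widetilde\mu\|_1\le L^{-4}$ of $\widetilde P$ in $\ell^1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
For a pair of sketches $\widetilde P_1,\widetilde P_2$, let $G$ be the union of all cells $A$ with
\[
\min\{\widetilde P_1(A),\widetilde P_2(A)\}\ge L^6U(A).
\]
Put $\rho=1/(12L^9)$ and draw $N=32kmL^2/\rho$ independent uniform words. A fixed set of uniform measure at least $\rho$ contains at most $N\rho/2$ of them with probability at most $e^{-N\rho/8}=e^{-4kmL^2}$. By~\eqref{eq:count}, there are at most $2^{4kmL^2}$ possible sets $G$. We can therefore fix a list such that
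\begin{equation}\label{eq:net}
\text{every possible $G$ with $U(G)\ge\rho$ contains more than $N\rho/2$ listed words,}
\end{equation}
counted with multiplicity. Now take any source with $h(T)\le h$ and draw two independent sketches of it.

We first show that $G$ is usually large. With $Q,V,\ell$ from Lemma~\ref{lem:sketch}, define a measure on $[n]^\ell$ by $R(v)=\min\{Q(v),\widetilde P_1(v),\widetilde P_2(v)\}$. Then $\E[Q(V)-R(V)]\le4L^{-4}$, so $R(V)\ge L^{-3}/2$ with probability at least $1-8/L$.

Among the cells determined by the first $\ell$ symbols, consider the maximal ones with $R(A)\ge L^6U(A)$. They are disjoint, they lie in $G$, and none is the root. The parent of each fails the inequality, so each has $R(A)\le3L^6U(A)$. Every $v$ outside these cells has $R(v)<L^6U(v)$. Thus
\[
R(V)\le3L^6U(G)+L^6U(V)\le3L^6U(G)+L^{-4},
\]
and $U(G)\ge\rho$ with probability at least $1-8/L$.

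Suppose, for a contradiction, that $P(A)<2U(A)$ for every cell containing a listed word. By~\eqref{eq:mean}, Markov's inequality and the independence of the two sketches, such a cell meets the condition defining $G$ with probability at most $4L^{-12}$. Each listed word therefore lies in $G$ with probability at most $4L^{-10}$. Hence $G$ contains more than $N\rho/2$ listed words with probability at most $96/L$. Since $8/L+96/L<1$, some pair of sketches violates~\eqref{eq:net}.
\end{proof}

\section{Lower Bound}
Given a small machine, we construct a source of low entropy rate on which its long-run decisions are exactly those it makes under $\m H_0$. Its errors under the two hypotheses then sum to one.

The stationary equations of the joint chain $(Z_t,M_t)$ impose about $kS$ constraints, which is too many. We avoid them by letting the source restart after each block. This leaves only $O(S)$ constraints, and they are linear in each layer of the block separately.

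\subsection{Block laws that fool a machine}
The following lemma applies to reducible and periodic machines as well as to ergodic ones.

\begin{lemma}\label{lem:fool}
For every $S$-state tester and block length $L$ there is a map $\psi:[n]^L\to\mathbb R^{2S+1}$ with the following property. If $q$ has full support and $\E_q\psi=\E_U\psi$, then the long-run frequency of the decision $\m H_1$ is the same on i.i.d.\ blocks from $q$ as under $\m H_0$.
\end{lemma}
\begin{proof}
Let $F_w$ be the transition matrix of the machine on the word $w$. Put $F(q)=\sum_wq(w)F_w$ and $\Pi(q)=\lim_t\frac1t\sum_{i<t}F(q)^i$. Let $e$ be the initial law of the machine, and let $\pi=e\Pi(U)$.

In the chain $F(U)$ started from $e$, let $\alpha$ be the law of the first recurrent state visited. Let $\nu(s)$ be the expected number of visits to $s$ if $s$ is transient, and zero otherwise. Then $\nu+\alpha=e+\nu F(U)$. With $\chi$ the indicator vector of the states that decide $\m H_1$, define
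\[
\psi(w)=\Big(\nu F_w,\ \ \pi F_w,\ \ \frac1L\sum_{i=1}^L\pi F_{w_1^i}\chi\Big).
\]

The first $S$ constraints give $e-\alpha=\nu(I-F(q))$, and hence $e\Pi(q)=\alpha\Pi(q)$. Since $q$ has full support, $F(q)$ and $F(U)$ have the same recurrent classes. Thus $\alpha\Pi(q)$ is the unique stationary law of $F(q)$ that gives each class the same mass as $\alpha$ does. The law $\pi$ has these masses, and the next $S$ constraints make it stationary for $F(q)$. Therefore $e\Pi(q)=\pi$. The last coordinate of $\E_q\psi$ is then the long-run frequency in question.
\end{proof}

Call $q$ \emph{$\kappa$-layered} if it is generated by a time-varying source that starts in a fixed state and has at most $\kappa$ states between any two consecutive symbols.

\begin{lemma}\label{lem:block}
Suppose $q$ is $\kappa$-layered, $\E_q\psi=\E_U\psi$, $H(q)<hL\log n$ and $1+(L-1)(\kappa+1)\le k$. Then the tester has error at least $1/2$ under $\m H_0$ or on some source in $\m H_1$.
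\end{lemma}
\begin{proof}
For small $\zeta>0$, the law $q'=(1-\zeta)q+\zeta U$ has full support, has the same mean of $\psi$, and has entropy below $hL\log n$. Independent blocks from $q'$ are generated by a source with one root state at block boundaries and $\kappa+1$ states at each inner position, the extra state serving the uniform component. The root is reached within $L\le k\le\tau$ steps, and the normalized entropy rate is $H(q')/(L\log n)<h$. Start this source at the root and apply Lemma~\ref{lem:fool}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix an $S$-state tester with error at most $\delta<1/2$. We use Carath\'eodory's theorem in the following form: if a system of $j$ linear equations has a nonnegative solution, it has one with at most $j$ nonzero entries.

Suppose first that $k<4\lambda^2$, and take $L=1$. Some distribution $q$ on at most $2S+2$ symbols satisfies $\E_q\psi=\E_U\psi$. Lemma~\ref{lem:block} forces $2S+2\ge n^h$. By~\eqref{eq:Phi1}, $S\ge n^h/4\ge\Phi(n,k,h)/(64\lambda^4)$.

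Now let $\kappa=\lfloor k/(4\lambda^2)\rfloor\ge1$, so that $\kappa\ge k/(8\lambda^2)$, and write $\Phi_\kappa=\Phi(n,\kappa,h)$. If $\Phi_\kappa<192\kappa$, then~\eqref{eq:Phi1} gives $\max\{n,\kappa\}<192^{1/h_0}$. In that case $k\le8\lambda^2\kappa$ is also bounded in terms of $h_0$, and the theorem holds for small enough $c_0$.

We may thus assume $\Phi_\kappa\ge192\kappa$. We will show that $S>\Phi_\kappa/128$, which by~\eqref{eq:Phi2} gives $S>\Phi(n,k,h)/(2^{13}\lambda^4)$. Suppose otherwise. Then
\begin{equation}\label{eq:supp}
2S+2\kappa+1\le\Phi_\kappa/32 .
\end{equation}

\paragraph{The buffer.}
Let $\ell\le\lceil\log_n\kappa\rceil$ attain the maximum defining $\Phi_\kappa$. Let $V$ be uniform on $[n]^\ell$. We define a variable $Y$, with at most $\kappa$ values, that stores as much of $V$ as fits.
\begin{itemize}
\item If $n^\ell\le\kappa$, let $Y$ consist of $V$ and an independent uniform label in $[\lfloor\kappa/n^\ell\rfloor]$.
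\item Otherwise $n^{\ell-1}<\kappa<n^\ell$. Partition $[n]$ into $g=\lfloor\kappa/n^{\ell-1}\rfloor$ nonempty intervals of size at most $2n/g$. Let $Y$ consist of the first $\ell-1$ symbols of $V$ and the interval containing its last symbol.
\end{itemize}
In both cases the symbols of $V$ are independent given $Y$, and $H(V\mid Y)\le\log n$. Each value of $Y$ has probability at most $4/\kappa$, so
\begin{equation}\label{eq:buffer}
H(Y)\ge\log\kappa-2,\qquad H(V\mid Y)\le\log\max\{1,n^\ell/\kappa\}+2 .
\end{equation}
Let $\sigma$ be the law of $Y$.

\paragraph{The block.}
A block has $r=2\lambda$ rounds of $\ell+1$ symbols each. Its length is $L=r(\ell+1)\le2\lambda^2$. Round $j$ draws a pair $(A_j,Y_j)$ and emits the symbol $A_j$. It then emits a word $V_j$, one symbol at a time, from the law of $V$ given $Y=Y_j$.

The first pair has law $U\times\sigma$. For $j\ge2$, the triple $(Y_{j-1},A_j,Y_j)$ has a law $\omega_j$ whose first and third marginals are $\sigma$. That is, the pair is drawn from the kernel $\omega_j(y,\cdot,\cdot)/\sigma(y)$ at $y=Y_{j-1}$. The resulting block law $q$ is $\kappa$-layered, and it is linear in each $\omega_j$ when the others are fixed.

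Start with $\omega_j=\sigma\times U\times\sigma$ for all $j$, which gives $q=U$. For $j=2,\ldots,r$ in turn, hold the other layers at their current values. The two marginal conditions and the condition $\E_q\psi=\E_U\psi$ form at most $2\kappa+2S+1$ linear equations in $\omega_j$, and the current $\omega_j$ solves them. Replace it by a nonnegative solution with at most that many nonzero entries. At the end we still have $\E_q\psi=\E_U\psi$, and every $\omega_j$ is sparse.

\paragraph{The entropy.}
Every $Y_j$ has law $\sigma$. By~\eqref{eq:supp}, \eqref{eq:buffer} and the choice of $\ell$, for $j\ge2$,
\begin{align*}
H(A_j,Y_j\mid Y_{j-1})+H(V_j\mid Y_j)
&\le\log\frac{\Phi_\kappa}{32\kappa}+\log\max\{1,n^\ell/\kappa\}+4\\
&=h(\ell+1)\log n-1 .
\end{align*}
The first round contributes at most $\log(n^2\kappa)\le2\lambda-2<r-1$. The chain rule now gives $H(q)<hL\log n$. Finally, $1+(L-1)(\kappa+1)\le4\lambda^2\kappa\le k$. By Lemma~\ref{lem:block} the tester has error at least $1/2$, a contradiction. \qed

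\section{Entropy Rate Estimation}\label{sec:est}
The lower bound of Theorem~\ref{thm:est} follows by thresholding. An estimator with accuracy $\veps$ yields a tester for $h=1-3\veps\ge1/4$, which decides $\m H_0$ when the estimate is at least $1-\veps$. By~\eqref{eq:Phi1} and~\eqref{eq:Phi2},
\[
\Phi(n,k,1-3\veps)\ge nk^2(n^2k)^{-3\veps}\ge(nk^2)^{1-6\veps},
\]
so Theorem~\ref{thm:lower} gives the claim.

For the upper bound we express $H(X_1^L)$, approximately, as the mean length of a code. The windows that share a codeword form a set of small width, so the mean length can be estimated by races, without storing a window.

\subsection{A code built from sets of small width}
By the choice of $C$, we may assume that $\lambda$ is large. Set
\[
J=\lceil\lambda^{2/3}\rceil,\quad \ell=\Big\lceil\frac J{\log n}\Big\rceil,\quad L=J\ell,\quad D=3\lambda,\quad \Gamma=\lambda^4,\quad K=\Gamma^2,\quad R=\Gamma^2K^J .
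\]
Cut a window $x$ into segments $x^{(1)},\ldots,x^{(J)}$ of $\ell$ symbols. Each segment has $b=\ell\log n$ bits, where $J\le b\le2\lambda$. Let $g=(g_1,\ldots,g_J)$ be independent uniformly random functions from $[n]^\ell$ to $\{0,1\}^D$.

A \emph{label of stage $j$} is a tuple $c=(c_1,\ldots,c_j)$ of binary strings with lengths in $[D]$. Its total length is $|c|$. Define
\[
A_c=\{x:\ c_i\text{ is a prefix of }g_i(x^{(i)})\text{ for all }i\le j\},\qquad \Delta(c)=2^{|c|}P(A_c).
\]
The empty label has $\Delta=1$, and appending one bit at most doubles $\Delta$. To check membership in $A_c$, it suffices to store an unfinished segment or a rejection flag. Hence $A_c$ has width $n^{\ell-1}+1\le2^J+1$.

Consider the following encoder, which is used only in the analysis. It draws $X\sim P$, independently of $g$. In stage $j=1,\ldots,J$ it appends the bits of $g_j(X^{(j)})$ to $c_j$, one at a time. After each bit it closes the stage with probability $\Delta(c)/(\Delta(c)+K^j)$, where $c$ is the current label. It fails if a stage uses all $D$ bits without closing. Put
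\[
Y=|c|\cdot\frac{R}{\Delta(c)+R}
\]
if it finishes with label $c$, and $Y=0$ if it fails. The following lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
For every distribution $P$ on $[n]^L$, we have $|\E Y-H(P)|=O(J\log\lambda)$.
\end{lemma}

\subsection{Proof of the upper bound in Theorem~\ref{thm:est}}
A \emph{seed} is a pair $\omega=(g,c)$, where $c$ is a label of stage $J$. In a random seed, the strings of $c$ are independent of each other and of $g$, with uniform lengths in $[D]$ and uniform bits. A given $c$ thus has probability $D^{-J}2^{-|c|}$.

A \emph{trial} with seed $\omega$ succeeds if all three of the following requirements are met.
\begin{enumerate}
\item Go through the bits of $c$. For each label $c'$ so obtained, of stage $j$ say, run $\mathsf{RACE}(A_{c'},K^j2^{-|c'|})$. The race must be won if the bit is the last one of $c_j$, and lost otherwise.
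\item A further $\mathsf{RACE}(A_c,R2^{-|c|})$ must be won.
\item A coin of bias $|c|/(JD)$ must come up heads.
\end{enumerate}
Let $F_P(\omega)$ be the probability of success, and let $\theta(c)$ be the probability of meeting the first requirement. By~\eqref{eq:race}, the races in that requirement have the same laws as the encoder's coins. Given $g$, the encoder therefore finishes with $c$ with probability $P(A_c)\theta(c)$. Hence
\begin{equation}\label{eq:unb}
\E_\omega F_P(\omega)=\E_g\sum_cD^{-J}2^{-|c|}\,\theta(c)\,\frac{2^{|c|}P(A_c)}{\Delta(c)+R}\cdot\frac{|c|}{JD}=\frac{\E Y}{\Xi},
\end{equation}
where $\Xi=JD^{J+1}R=2^{O(J\log\lambda)}$.

We next replace the random seed by a short list. Every race has parameter $a\ge2^{-JD}$, so~\eqref{eq:race} gives
\[
|F_P(\omega)-F_{P'}(\omega)|\le W\dtv(P,P'),\qquad W=(JD+1)2^{JD}.
\]
Partition the parameter space of $(\mu,T)$, which lies in $[0,1]^{k+nk^2}$, into cubes of side $\zeta=1/(2LnkW\Xi)$. Coupling two sources in the same cube step by step shows that their window laws are within $(k+Lnk)\zeta\le1/(W\Xi)$ in total variation. There are $2^{O(nk^2\lambda^2)}$ cubes.

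Choose one source from each cube that contains one. By Hoeffding's inequality and a union bound, there are $N=O(nk^2\lambda^2\Xi^2)$ seeds whose average of $F_P$ is within $1/\Xi$ of $\E_\omega F_P$ for every chosen source. Consequently, for every source,
\begin{equation}\label{eq:seeds}
\Big|\frac1N\sum_{i=1}^NF_P(\omega_i)-\E_\omega F_P(\omega)\Big|\le\frac3\Xi .
\end{equation}

The program performs $O(\Xi^2)$ trials, each with an independent uniform index $i\in[N]$, and counts the successes. With probability at least $1-\delta/2$, their frequency $\hat p$ is within $1/\Xi$ of its mean. The output is $\Xi\hat p/(L\log n)$. Since $L\log n\ge J^2$, Lemma~\ref{lem:code} together with~\eqref{eq:ent}, \eqref{eq:unb} and~\eqref{eq:seeds} bounds its error by
\[
\frac{4+O(J\log\lambda)+\log k}{J^2}=O(\lambda^{-1/3}).
\]

A node records two counters, the index $i$ and the position within the trial. The program is bounded and has $O(NJD\,\Xi^4)$ nodes. By Lemma~\ref{lem:sim}, it yields a machine with $nk^2\,2^{O(J\log\lambda)}$ states. \qed

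\appendix
\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}
Let $m_0$ bound the expected number of steps of the program. Each nonterminal node gets a waiting state, which the machine leaves with probability $\xi$ at each time, whatever the input. The machine then uses $O(wL)$ states to test the next $L$ symbols for membership in the node's set, and moves as the program does. Each terminal node gets a holding state that displays its output. The machine leaves this state with probability $\eta$ at each time, and restarts the program.

Let $G\ge1$ be geometric with parameter $\xi$, and let $\mu_z$ be the law of $Z_G$ given $Z_0=z$. Let $z^*$ be a state that is reached from every state in expected time at most $\tau$, and let $\sigma$ be its hitting time. Conditioned on $G>\sigma$, the state $Z_G$ has law $\mu_{z^*}$. Also $\Pr(G\le\sigma)\le\xi\tau$. Thus $\dtv(\mu_z,\mu_{z^*})\le\xi\tau$. Since $\mu=\sum_z\mu(z)\mu_z$, we obtain $\dtv(\mu_z,\mu)\le2\xi\tau$ for every $z$.

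Each probed window therefore has, given the history before its waiting period, a law within $2\xi\tau$ of $P$. Couple a run with the ideal program until their answers first differ. This shows that, given any history at its start, a run ends with a wrong output with probability at most $\delta/2+2\xi\tau m_0$.

Count every time outside a holding state as an error. A run and its holding period then contribute at most
\[
m_0(1/\xi+L)+(\delta/2+2\xi\tau m_0)/\eta
\]
errors in conditional expectation. The expected number of runs begun by time $t$ is at most $1+\eta t$. The asymptotic error is thus at most
\[
\delta/2+2\xi\tau m_0+\eta m_0(1/\xi+L).
\]
Choosing first $\xi$ and then $\eta$ small makes this at most $\delta$, and does not change the number of states. \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Let $c^j$ be the label at which stage $j$ closes, with $c^0$ empty. When stage $j$ is reached, let $q_j$ be the law of the $j$th segment under $P(\cdot\mid A_{c^{j-1}})$. Call a run \emph{bad} if one of the following happens at some stage $j$.
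\begin{enumerate}
\item The stage closes at a label with $\Delta<K^j/\Gamma$, or does not close at a label with $\Delta>\Gamma K^j/2$.
\item $q_j(X^{(j)})<2^{-b}/\Gamma$.
\item $q_j(X^{(j)})>\Gamma\,P(X^{(j)}\mid X^{(1)},\ldots,X^{(j-1)})$.
\item $\Delta(c^{j-1})\le\Gamma K^{j-1}$, and the stage closes with $2^{|c_j|}q_j(X^{(j)})\le1$.
\end{enumerate}

The first event has probability at most $2/\Gamma$ at each of the at most $JD$ coin tosses.

For the second, condition on $g_1,\ldots,g_{j-1}$ and $c^{j-1}$. The biases of the coins depend on $X$ only through the labels, so $X^{(j)}$ has conditional law $q_j$. There are $2^b$ possible segments, so the probability is at most $1/\Gamma$.

For the third, condition also on $X^{(1)},\ldots,X^{(j-1)}$. Then $q_j$ is fixed, and $X^{(j)}$ has law $P(\cdot\mid X^{(1)},\ldots,X^{(j-1)})$. The ratio of the two probabilities has mean at most one, so Markov's inequality gives $1/\Gamma$.

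For the fourth, condition on $X$, on $g_1,\ldots,g_{j-1}$ and on $c^{j-1}$, with $\Delta(c^{j-1})\le\Gamma K^{j-1}$. The function $g_j$ is still uniform. Fix $r\le D$ with $2^rq_j(X^{(j)})\le1$, and let $c$ extend $c^{j-1}$ by the first $r$ bits of $g_j(X^{(j)})$. Every other segment shares these bits with probability $2^{-r}$, so
\[
\E\Delta(c)\le\Delta(c^{j-1})\big(2^rq_j(X^{(j)})+1\big)\le2\Gamma K^{j-1}.
\]
The stage therefore closes at length $r$ with probability at most $2\Gamma/K=2/\Gamma$.

Altogether, a run is bad with probability $O(JD/\Gamma)=O(\lambda^{-2})$.

Consider a run that is not bad. Since $\Delta$ at most doubles with each bit, induction and the absence of the first event show that every label reached in stage $j$ has $\Delta\le\Gamma K^j$, and that $\Delta(c^{j-1})\ge K^{j-1}/\Gamma$. If stage $j$ reached $D$ bits, its label would satisfy
\[
\Delta\ge\Delta(c^{j-1})\,2^Dq_j(X^{(j)})\ge\frac{2^\lambda K^{j-1}}{\Gamma^2}>\Gamma K^j
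\]
for large $\lambda$, which is impossible. So the encoder finishes, with some label $c$. Since $X\in A_c$,
\[
|c|=\log\Delta(c)+\log\frac1{P(A_c)}\le\log(\Gamma K^J)+\log\frac1{P(X)} .
\]
The absence of the third and fourth events gives
\[
|c|\ge\sum_{j=1}^J\log\frac1{q_j(X^{(j)})}\ge\log\frac1{P(X)}-J\log\Gamma .
\]
Moreover, $\Delta(c)/R\le1/\Gamma$, so $0\le|c|-Y\le JD/\Gamma\le1$. Hence $|Y-\log(1/P(X))|=O(J\log\lambda)$ on every run that is not bad.

It remains to account for bad runs. Since $0\le Y\le JD\le3\lambda^2$, they contribute $O(1)$ to $\E Y$. Also $\Pr\big(\log(1/P(X))>Jb+s\big)\le2^{-s}$ for every $s\ge0$. Their contribution to $H(P)=\E\log(1/P(X))$ is thus at most $Jb\cdot O(\lambda^{-2})+\log e=O(1)$. \qed

\end{document}
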